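\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Memory Needed to Accelerate the Power-like Method\\
for Real Skew-Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng's power-like method for a real skew-symmetric matrix of order $n$ carries
one real vector and reduces the eigenvector error by the ratio $\gamma$ of the
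two largest eigenvalue moduli at each matrix-vector product. We ask how much
memory a faster method needs. We consider deterministic methods that use $k$
products, carry $n+m$ real numbers, and update them by arbitrary differentiable
maps. They are judged by their worst-case local error reduction in exact
arithmetic. For fixed $\gamma$, we prove that no such method has a rate per
product below $\gamma-o(1)$ when $m+k=o(n)$. If $15k(m+k+4)\le n$ and multiple
dominant eigenvalues are admitted, Zheng's factor $\gamma^k$ is exactly optimal.
For symmetric matrices, by contrast, one vector is enough for Chebyshev
acceleration. Conversely, for every fixed $\alpha>0$ we construct a method with
$m=\alpha n$ that, given $\gamma$ and the norm of the matrix, achieves
square-root acceleration. For fixed $\gamma$ and $n/m\ll k\le m\ll n$, the best
possible gain in the logarithmic rate is $m/n$, up to constants and factors of
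$\ln(n/m)$.
\end{abstract}

\section{Introduction}

Let $S\in\R^{n\times n}$ satisfy $S^T=-S$, and consider the eigenproblem
\begin{equation}\label{pro}
 Sx=\lambda x,\qquad x\ne0 .
\end{equation}
The nonzero eigenvalues form conjugate pairs $\pm\mi\sigma_j$ with
$\sigma_1\ge\sigma_2\ge\cdots$. The real and imaginary parts of the eigenvectors
for $\pm\mi\sigma_1$ span the dominant subspace $X(S)$, and computing the dominant
eigenpairs in real arithmetic amounts to finding a nonzero vector in it.
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\cT_k$ is the
Chebyshev polynomial of degree $k$.

Zheng \cite{Zheng} proposes the skew-symmetric power (SSP) method, which
multiplies one real vector by $S$ and $S^T$ in turn, as a simple alternative to
the Lanczos bidiagonalization of Huang and Jia \cite{Huang}. It is shown in
\cite[Section 3]{Zheng} that after $k$ products
\begin{equation}\label{ssp}
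 \tan\angle(q_k,X(S))\le\gamma^k\tan\angle(q_0,X(S)),
\end{equation}
where $\gamma\sigma_1$ bounds the eigenvalue moduli below $\sigma_1$. The dominant
pair may be multiple. With a second vector, Chebyshev iteration \cite{Saad}
replaces $\gamma^k$ by $1/\cT_k(1/\gamma)$. The cost of a fixed error reduction
then falls from order $\delta^{-1}$ to order $\delta^{-1/2}$, where
$\delta=1-\gamma$. The real question about \eqref{ssp} is therefore whether it can
be improved with the memory that the SSP method uses, or a little more.

For symmetric matrices it can. A Chebyshev polynomial is a product of real linear
factors, which can be applied to one vector in succession; this is Richardson's
method \cite{Young}. For a skew-symmetric matrix the corresponding shifts are
imaginary, and real shifts do not help. That observation does not settle the
question, because a method need not form linear combinations of $q$ and $Sq$. For
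example, if $S=[0,A;-A^T,0]$ with a known partition, then
$\operatorname{diag}(I,-I)S$ is symmetric with square $S^TS$, and Richardson's
method accelerates with one vector after all. Shugart and Altschuler
\cite{Shugart} exploit this kind of structure in min-max problems. For general
$S$, a method could likewise treat coordinates differently, multiply $S$ by parts
of its vector, or keep its vector in an encoded form.

Known lower bounds do not address these possibilities. Bounds on the number of
matrix-vector products \cite{Simchowitz,Derezinski,Chen} allow unlimited memory,
so they cannot exclude Chebyshev acceleration. Memory--query trade-offs such as
\cite{Marsden,Menart} count bits and concern general convex optimization. The
closest work is that of Arjevani, Shalev-Shwartz and Shamir \cite{Arjevani}, who
bound the rate of stationary linear iterations in terms of the number of whole
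vectors stored. They assume simultaneously triangularizable coefficient matrices.
Azizian et al.\ \cite{Azizian} obtain such bounds for one-step stationary methods
with polynomial coefficients on games. We take from \cite{Arjevani} the plan of
using consistency to fix one value of a determinant and then solving an extremal
problem for polynomials. Stationarity must be dropped, since it would also exclude
Richardson's method.

In this paper we allow every deterministic method that carries $n+m$ real numbers
and updates them by differentiable maps, which may change at each step. We prove
the following results on the worst-case local factor $\omega$ that can replace
$\gamma^k$ in \eqref{ssp}. Put $\theta=15(m+k+4)/n$.
\begin{enumerate}
\item If $\theta\le1$, then even for a simple dominant pair
(Theorem~\ref{main})
\[
 \omega^{1/k}\ge\gamma\exp\Bigl(-\min\bigl\{\sqrt{8\theta\delta},\
 \theta+\theta\ln(1+2\delta/\theta)\bigr\}\Bigr).
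\]
\item If $k\theta\le1$ and multiple dominant pairs are admitted, then
$\omega\ge\gamma^k$ (Theorem~\ref{exact}).
\item Let $\alpha=m/n\in(0,1]$ and $k\ge16/(\alpha\sqrt\delta)$. A method that
knows $\sigma_1$ and $\gamma$ achieves (Theorem~\ref{upper})
\[
 \omega^{1/k}\le\gamma\exp\Bigl(-\frac{\alpha\sqrt\delta}{768\ln(2e/\alpha)}\Bigr).
\]
\end{enumerate}
The term $k$ can be dropped from $\theta$ for methods that, when started in
$X(S)$, multiply $S$ only by vectors of $X(S)$. The first bound then holds for
runs of any length. Thus, for fixed $\gamma$ and within these restrictions, a
vanishing fraction of a second vector gives a vanishing gain, whereas any fixed
fraction restores the order $\delta^{-1/2}$. To our knowledge these are the first
bounds on the rate of an eigensolver in terms of such a fraction. The main new
step is an algebraic one: a consistent step with little memory acts, on most of
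the space, like a real shift.

Section~\ref{pre} defines the class of methods. Section~\ref{low} proves the lower
bounds, Section~\ref{up} constructs the accelerated method, and
Section~\ref{con} lists what remains open.

\section{Preliminaries}\label{pre}

Fix $\gamma\in(0,1)$, put $\delta=1-\gamma$, and scale so that $\sigma_1=1$. Let
$\cS_\gamma^+$ be the set of real skew-symmetric $n\times n$ matrices of norm $1$
whose singular values lie in $[0,\gamma]\cup\{1\}$. Then $X(S)=\ker(I+S^2)$. Let
$\cS_\gamma\subset\cS^+_\gamma$ consist of the matrices with a simple dominant
pair, that is, with $\dim X(S)=2$.

\begin{definition}\label{model}
A \emph{$(k,m)$-method} maps a starting vector $q_0\in\R^n$ to an output
$q\in\R^n$ through states $x_j\in\R^{n+m}$:
\begin{equation}\label{run}
 x_0=G(q_0),\qquad z_j=Q_j(x_{j-1}),\quad x_j=F_j(x_{j-1},Sz_j)\quad
 (1\le j\le k),\qquad q=H(x_k).
\end{equation}
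The maps $G,Q_j,F_j,H$ are defined and differentiable on open sets. They may
depend on $n,k,m,\gamma$, but not on $S$.

The method has \emph{factor} $\omega>0$ on a class of matrices if the following
holds. For every $S$ in the class and every unit vector $u\in X(S)$, there is a
neighborhood of $u$ from which the run is defined, $q\ne0$, and
\begin{equation}\label{factor}
 \tan\angle(q,X(S))\le\omega\tan\angle(q_0,X(S)).
\end{equation}
The method is \emph{confined} if all the $z_j$ lie in $X(S)$ whenever $q_0$ does.
\end{definition}

Only the numbers carried from one product to the next are counted. Storage for the
product itself and scratch space inside the maps are free. A product with $S^T$ is
a product with $S$ followed by a change of sign. The SSP method is a confined
$(k,0)$-method with factor $\gamma^k$ on $\cS_\gamma^+$. The recurrence
$q_1=\gamma^{-1}Sq_0$, $q_{j+1}=2\gamma^{-1}Sq_j+q_{j-1}$ is a confined
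$(k,n)$-method with factor $1/\cT_k(1/\gamma)$. For a given method we set
\begin{equation}\label{theta}
 \theta=\frac{15(m+\ell+4)}{n},\qquad
 \ell=\begin{cases}0&\text{if the method is confined},\\ k&\text{otherwise}.\end{cases}
\end{equation}

\begin{rem}
Some regularity is needed for the count $n+m$ to mean anything, since otherwise
digits could be interleaved. Differentiability does exclude methods whose
coefficients are quotients of vanishing residual quantities. For one-vector steps
$q\leftarrow(aI+bS)q$ with real $a,b$, however, no regularity is needed. If all
nondominant singular values equal $\gamma$, such a step multiplies the tangent by
$((a^2+b^2\gamma^2)/(a^2+b^2))^{1/2}\ge\gamma$, however $a$ and $b$ are chosen.
\end{rem}

For even $N$ let
\[
 \mathcal J_N=\{J\in\C^{N\times N}:\ J^T=-J,\ J^2=-I\}.
\]
Its real members are the skew-symmetric orthogonal matrices. Its nonreal members
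will be essential, although the method never meets them. For $J\in\mathcal J_N$,
the bilinear form $z^Tz'$ vanishes on each of the two eigenspaces, which have
dimension $N/2$ and are dual to each other under this form. We use Witt's theorem
\cite[Chapter XV]{Lang} in the following form: a linear bijection between two
subspaces of $\C^N$ that preserves $z^Tz'$ extends to a matrix $O$ with $O^TO=I$.

We also need a growth estimate for polynomials. Estimates of this type are
classical in the theory of incomplete polynomials \cite{Lorentz}; we include a
proof.

\begin{lemma}\label{laguerre}
Let $D>0$, and let $\phi$ be a real polynomial of degree at most $s$ with
$|\phi(x)|\le e^{Dx}$ for $x\ge0$. Then
$|\phi(-\delta)|\le(1+\lambda)^se^{2D\delta/\lambda}$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Take $c>2D$ and an integer $h\ge1$. The polynomial $f(y)=\phi(y/(hc))^h$ has
degree at most $hs$, and
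\[
 \int_0^\infty f(y)^2e^{-y}\,dy\le K^2,\qquad K=(1-2D/c)^{-1/2}.
\]
Its coefficients in the orthonormal Laguerre basis $L_i$ therefore have modulus at
most $K$. For $y\ge0$, the inequality $y^j/j!\le\lambda^je^{y/\lambda}$ gives
\[
 0<L_i(-y)=\sum_{j=0}^i\binom ij\frac{y^j}{j!}\le(1+\lambda)^ie^{y/\lambda}.
\]
Hence
$|\phi(-\delta)|^h=|f(-hc\delta)|\le(hs+1)K(1+\lambda)^{hs}e^{hc\delta/\lambda}$.
Take $h$th roots, let $h\to\infty$, and then let $c\downarrow2D$.
\end{proof}

\section{Lower bounds for methods with little more than one vector}\label{low}

We need three lemmas. The first replaces a method by a product of matrix pencils.
The second describes a single pencil, and the third locates the zeros of its
minors.

\begin{lemma}\label{linear}
Let a $(k,m)$-method have factor $\omega$ on $\cS_\gamma$, and suppose that
$\theta\le1$. There are an even integer $N$ and real numbers $c_1,c_2$ such that,
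with $d=n+m$, $\mu=d-N$ and $r=7\mu+5$,
\begin{equation}\label{size}
 \mu\ge0,\qquad 2r<\theta N,\qquad c_1^2+c_2^2=1,
\end{equation}
and there is an $N\times N$ matrix function
\begin{equation}\label{M}
 M(T)=\hat H\,\cN_k(T)\cdots\cN_1(T)\,\hat G,\qquad \cN_j(T)=A_j+B_jTC_j,
\end{equation}
of skew-symmetric $N\times N$ matrices $T$, with constant real coefficients and
$d\times d$ factors $\cN_j$, that has the following properties.
\begin{enumerate}
\item If $T$ is real and $\|T\|\le\gamma$, then $\|M(T)\|\le\omega$.
\item Suppose that the method has factor $\omega$ on $\cS_\gamma^+$. If $T$ is
real with singular values in $[0,\gamma]\cup\{1\}$, and $P$ is the orthogonal
projector onto $\ker(I+T^2)^\perp$, then $\|PM(T)P\|\le\omega$.
\item If $T$ is real or complex and $(I+T^2)f=0$, then $M(T)f=(c_1I+c_2T)f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose orthonormal vectors $u,v$ and run the method from $u$ on
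$S_*=vu^T-uv^T\in\cS_\gamma$. Denote the vectors multiplied by $z_j^*$ and the
output by $q^*$. By \eqref{factor}, $q^*$ is a nonzero vector of
$\operatorname{span}\{u,v\}$. After rescaling $H$, we have $q^*=c_1u+c_2v$ with
$c_1^2+c_2^2=1$.

Choose a subspace $W$ of dimension $w\le\ell+3$ that contains $u$, $v$ and all the
$z_j^*$, such that $N=n-w$ is even. Then $\mu=m+w$ and
\[
 2r+w=14m+15w+10<15(m+\ell+4)=\theta n ,
\]
so $2r<\theta n-w\le\theta N$. Let the columns of $E\in\R^{n\times N}$ be an
orthonormal basis of $W^\perp$, and put
\[
 S_T=S_*+ETE^T .
\]
For every real skew-symmetric $T$, the matrix $S_T$ agrees with $S_*$ on $W$. Its
run from $u$ is therefore the same as that of $S_*$.

Evaluate all derivatives along this run. Let $G'$, $Q_j'$, $H'$ be the derivatives
of $G$, $Q_j$, $H$, and let $F_j'$, $F_j''$ be the derivatives of $F_j$ in its
first and second arguments. Define \eqref{M} by
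\[
 \hat G=G'E,\quad A_j=F_j'+F_j''S_*Q_j',\quad B_j=F_j''E,\quad C_j=E^TQ_j',\quad
 \hat H=E^TH'.
\]
By the chain rule, the output on $S_T$ from $q_0=u+\varepsilon Ef$ satisfies
\[
 q=q^*+O(\varepsilon),\qquad E^Tq=\varepsilon M(T)f+o(\varepsilon).
\]
In the situation of item 2 we have $S_T\in\cS_\gamma^+$ and
$X(S_T)=\operatorname{span}\{u,v\}\oplus E\ker(I+T^2)$. If $f=Pf$ is a unit
vector, then $\tan\angle(q_0,X(S_T))=|\varepsilon|$, while
\[
 \tan\angle(q,X(S_T))\ge\frac{\|PE^Tq\|}{\|q\|}
 =|\varepsilon|\,\|PM(T)f\|+o(\varepsilon).
\]
This proves item 2. The same argument with $P=I$ and $S_T\in\cS_\gamma$ proves
item 1.

For item 3, first let $T$ be real with $\|T\|\le\gamma$, and let $f\in\R^N$ be
arbitrary. Put
\[
 K=(Ef)u^T+(ETf)v^T-u(Ef)^T-v(ETf)^T,
\]
and run the method on $e^{\varepsilon K}S_Te^{-\varepsilon K}\in\cS_\gamma$ from
the dominant vector $e^{\varepsilon K}u$. The output $q(\varepsilon)$ lies in
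$e^{\varepsilon K}\operatorname{span}\{u,v\}$, so
$E^Te^{-\varepsilon K}q(\varepsilon)=0$. Differentiation gives
\begin{equation}\label{out}
 E^Tq'(0)=E^TKq^*=(c_1I+c_2T)f .
\end{equation}
The derivative of the starting vector is $Ef$, and that of the matrix is
$KS_T-S_TK$. For $z\in W$,
\begin{align*}
 KS_Tz&=(u^Tz)ETf-(v^Tz)Ef,\\
 S_TKz&=(u^Tz)ETf+(v^Tz)ET^2f,
\end{align*}
and hence $(KS_T-S_TK)z=-(v^Tz)E(I+T^2)f$. The chain rule now yields
\[
 E^Tq'(0)=M(T)f-R(T)(I+T^2)f,\qquad
 R(T)=\sum_{j=1}^k(v^Tz_j^*)\,\hat H\cN_k(T)\cdots\cN_{j+1}(T)B_j .
\]
Comparison with \eqref{out} shows that
\[
 M(T)=c_1I+c_2T+R(T)(I+T^2).
\]
This is a polynomial identity on a ball of real skew-symmetric matrices. It
therefore holds for all complex skew-symmetric $T$, which proves item 3.
\end{proof}

For $J\in\mathcal J_N$, item 3 gives $M(J)=c_1I+c_2J$, whose inverse is
$c_1I-c_2J$. Every factor in \eqref{M} thus satisfies
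\begin{equation}\label{rank}
 \dim\ker\cN_j(J)\le\mu\qquad\text{for all }J\in\mathcal J_N .
\end{equation}
Because \eqref{rank} includes nonreal $J$, it is a strong restriction.

\begin{lemma}\label{shift}
Let $N$ be even, $d=N+\mu$ with $\mu\ge0$, and $2(7\mu+5)\le N$. Let
$\cN(T)=A+BTC$ be a $d\times d$ pencil with real coefficients that satisfies
\eqref{rank}. There are real $a,b$ with $a^2+b^2=1$, a subspace $Z\subset\R^N$ of
codimension at most $6\mu+5$, and a linear map $\Xi:Z\to\R^d$ such that
\begin{equation}\label{Xi}
 C\Xi z=bz,\qquad A\Xi z+aBz=0\qquad(z\in Z).
\end{equation}
In particular, $\cN(T)\Xi z=B(bT-aI)z$ for all $T$ and all $z\in Z$.
\end{lemma}

\begin{proof}
Define the real spaces
\[
 \mathcal K=\{(x,y)\in\R^d\times\R^N:Ax+By=0\},\qquad
 \mathcal L=\{(Cx,y):(x,y)\in\mathcal K\}.
\]
Then $\dim\mathcal K\ge N$. Let $\kappa=\dim(\ker A\cap\ker C)$. This intersection
lies in every $\ker\cN(J)$, so $\nu=\mu-\kappa+1\ge1$. Call a space of pairs
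\emph{free} if, for a basis $(z_i,y_i)$, all the vectors $z_i$ and $y_i$ together
are linearly independent. This does not depend on the basis, and it passes to
complexifications and to subspaces. Let $\mathcal L_0$ be a free subspace of
$\mathcal L$ of the largest dimension $\rho$.

\emph{Step 1: $\rho<3\nu$.} Suppose that $\rho\ge3\nu$. On the complexification of
$\mathcal L_0$, consider the two symmetric bilinear forms
\[
 \bigl((z,y),(z',y')\bigr)\mapsto(z\mp\mi y)^T(z'\mp\mi y').
\]
Both vanish on some subspace of dimension $\nu$. Indeed, suppose that both vanish
on a subspace of dimension $i<\nu$. The vectors orthogonal to it under both forms
make up a space of dimension at least $\rho-2i$. A complement of the given
subspace in this space has dimension at least $\rho-3i\ge3$. Two complex quadratic
forms in at least three variables have a common nonzero zero, so the subspace can
be enlarged.

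Let $(z_i,y_i)$, $1\le i\le\nu$, be a basis of the subspace obtained, and put
$p_i^\pm=z_i\mp\mi y_i$. These $2\nu$ vectors are independent, and
$(p_i^+)^Tp_j^+=(p_i^-)^Tp_j^-=0$. Take $J_0\in\mathcal J_N$ and bases $e_i^\pm$
of its eigenspaces for $\pm\mi$ with $(e_i^+)^Te_j^-=\delta_{ij}$. Since
$2\nu\le N/2$, we may define
\[
 \hat p_j^+=e_j^+,\qquad
 \hat p_j^-=e^-_{\nu+j}+\sum_{i=1}^\nu\bigl((p_i^+)^Tp_j^-\bigr)e_i^-
 \qquad(1\le j\le\nu).
\]
These vectors are independent and have the same bilinear Gram matrix as the
$p_j^\pm$. Witt's theorem provides $O$ with $O^TO=I$ and $O\hat p_j^\pm=p_j^\pm$.
The matrix $J=OJ_0O^T\in\mathcal J_N$ satisfies $Jp_j^\pm=\pm\mi p_j^\pm$, and
hence $Jz_j=y_j$.

By the definition of $\mathcal L$, there are $x_j\in\C^d$ with $Cx_j=z_j$ and
$Ax_j+By_j=0$. Thus $\cN(J)x_j=0$. The $x_j$ are independent modulo $\ker C$, so
$\dim\ker\cN(J)\ge\kappa+\nu=\mu+1$. This contradicts \eqref{rank}.

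\emph{Step 2: a common linear relation.} Let $U$ be the span of both components of
all pairs in $\mathcal L_0$. Then $\dim U=2\rho\le6(\mu-\kappa)+4$. By maximality,
the components of every pair in $\mathcal L$ are linearly dependent modulo $U$.
The image of $\mathcal L$ modulo $U$ is therefore a linear space of two-column
real matrices of rank at most one.

The sum of two rank-one matrices with different row spaces and different column
spaces has rank two. Consequently the nonzero members of this space share their
row space or share their column space. In the first case there is a real unit
pair $(a,b)$ with $az-by\in U$ for all $(z,y)\in\mathcal L$. In the second case
the same holds, for any $(a,b)$, after $U$ is enlarged by one dimension. In both
cases
\[
 \mathcal K_0=\{(x,y)\in\mathcal K:aCx=by\}
\]
has dimension at least $N-6(\mu-\kappa)-5$.

For $(x,y)\in\mathcal K_0$, the vector $z=bCx+ay$ satisfies $Cx=bz$ and $y=az$.
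The kernel of the map $(x,y)\mapsto z$ has dimension $\kappa$, so its range $Z$
has dimension at least $N-6\mu-5$. A linear right inverse
$z\mapsto(\Xi z,az)$ of this map gives \eqref{Xi}.
\end{proof}

\begin{lemma}\label{minor}
Under the assumptions of Lemma~\ref{shift}, let $r=7\mu+5$ and let
$J\in\mathcal J_N$ be real. Every $N\times N$ minor of $\cN(tJ)$ has the form
\[
 (a^2+b^2t^2)^{N/2-r}g(t),
\]
where $g$ is a real polynomial of degree at most $2r$.
\end{lemma}

\begin{proof}
Write the minor as $\det(A'+tB'JC')$, where $\mu$ rows and $\mu$ columns have been
deleted. It is the value at $s=1$ of the homogeneous polynomial of degree $N$
\[
 \Delta(s,t)=\det\begin{pmatrix}A'&B'\\-tJC'&sI\end{pmatrix}.
\]
Choose a subspace of $Z$ of dimension $N-r$ on which $\Xi z$ vanishes in the $\mu$
coordinates of the deleted columns. Let the columns of $Z_0$ be a basis of it, and
let $\Xi'z$ consist of the remaining coordinates of $\Xi z$. By \eqref{Xi}, the
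map $z\mapsto(\Xi'z,az)$ is injective on this subspace, and the block matrix sends
$(\Xi'z,az)$ to $(0,(asI-btJ)z)$.

After a constant invertible column operation, the first $N-r$ columns of the block
matrix therefore consist of a zero block above $(asI-btJ)Z_0$. Laplace expansion
along these columns shows that $\Delta$ lies in the ideal generated by the minors
of order $N-r$ of $(asI-btJ)Z_0$. Diagonalize $J$ over $\C$. By the Cauchy--Binet
formula, these minors are linear combinations of products of $N-r$ entries of a
diagonal matrix in which $as+\mi bt$ and $as-\mi bt$ each occur $N/2$ times. Every
such product contains each of the two at least $N/2-r$ times.

Thus $(a^2s^2+b^2t^2)^{N/2-r}$ divides $\Delta$. The quotient is real, and it is
zero or homogeneous of degree $2r$. Setting $s=1$ proves the lemma, including the
cases $a=0$ and $b=0$.
\end{proof}

We can now prove the trade-off between memory and rate. Define
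\begin{equation}\label{Gamma}
 \Gamma(\theta,\delta)=\inf_{\lambda>0}
 \Bigl(\theta\ln(1+\lambda)+\frac{2\delta}{\lambda}\Bigr)
 \le\min\Bigl\{\sqrt{8\theta\delta},\
 \theta+\theta\ln\Bigl(1+\frac{2\delta}{\theta}\Bigr)\Bigr\}.
\end{equation}
The two estimates follow from $\lambda=\sqrt{2\delta/\theta}$ and
$\lambda=2\delta/\theta$. The function $\Gamma$ is nondecreasing in $\theta$.

\begin{theorem}\label{main}
If a $(k,m)$-method has factor $\omega$ on $\cS_\gamma$, and $\theta$ in
\eqref{theta} is at most $1$, then
\[
 \omega\ge\gamma^k e^{-k\Gamma(\theta,\delta)}.
\]
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{linear}, fix a real $J\in\mathcal J_N$, and put
$\Phi(t)=\det M(tJ)$. Items 1 and 3 of that lemma give
\begin{equation}\label{Phi}
 |\Phi(t)|\le\omega^N\quad(0\le t\le\gamma),\qquad \Phi(1)=\det(c_1I+c_2J)=1 .
\end{equation}
By \eqref{size} and \eqref{rank}, Lemmas~\ref{shift} and \ref{minor} apply to each
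$\cN_j$, with some pair $(a_j,b_j)$. Apply the Cauchy--Binet formula repeatedly to
\eqref{M}. It expresses $\Phi$ as a linear combination of products, each of which
contains one $N\times N$ minor of every $\cN_j(tJ)$. Therefore
\begin{equation}\label{factorization}
 \Phi(t)=g(t)\prod_{j=1}^k(a_j^2+b_j^2t^2)^{N/2-r},\qquad
 \deg g\le s:=2rk,\qquad g(1)=1 .
\end{equation}

Let $D=kN$, so that $s\le\theta D$. Since $a_j^2+b_j^2t^2\ge t^2$ for $|t|\le1$,
relations \eqref{Phi} and \eqref{factorization} imply
$t^{D-s}|g(t)|\le\omega^N$ on $(0,\gamma]$. Substitute $t=\gamma/(1+x)$. Then
$\phi(x)=t^{-s}g(t)$ is a polynomial in $x$ of degree at most $s$, with
$\phi(-\delta)=g(1)=1$ and
\[
 |\phi(x)|\le\omega^N\gamma^{-D}(1+x)^D\le\omega^N\gamma^{-D}e^{Dx}\qquad(x\ge0).
\]
Lemma~\ref{laguerre} gives
$1\le\omega^N\gamma^{-D}(1+\lambda)^{\theta D}e^{2D\delta/\lambda}$ for every
$\lambda>0$. Taking $N$th roots and minimizing over $\lambda$ completes the proof.
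\end{proof}

\begin{rem}
The SSP method has logarithmic rate $\ln(1/\gamma)\ge\delta$ per product. By
Theorem~\ref{main}, a method whose logarithmic rate is $F>1$ times as large must
have
\[
 m+\ell+4\ge\frac n{15}\min\Bigl\{1,\frac{(F-1)^2\delta}{8}\Bigr\}.
\]
In particular, a logarithmic rate of order $\sqrt\delta$ as $\delta\to0$ requires
$m+\ell+4$ to be at least a fixed fraction of $n$.
\end{rem}

\begin{rem}
Skew-symmetry shows itself in \eqref{factorization}. Each step has a \emph{real}
pair $(a_j,b_j)$, while the eigenvalues of $J$ are imaginary. All but a fraction
$\theta$ of the zeros of $\Phi$, counted up to degree $kN$, are thereby forced
onto the imaginary axis or to infinity. For a symmetric matrix the corresponding
zeros can be placed in $[-\gamma,\gamma]$, as in Richardson's method.
\end{rem}

For shorter runs the loss $e^{-k\Gamma}$ disappears on the class $\cS_\gamma^+$,
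which is the class on which \eqref{ssp} is established in \cite{Zheng}.

\begin{theorem}\label{exact}
If a $(k,m)$-method has factor $\omega$ on $\cS_\gamma^+$ and
$15k(m+\ell+4)\le n$, then $\omega\ge\gamma^k$. Thus the SSP method is exactly
optimal in this range.
\end{theorem}

\begin{proof}
The assumption says that $k\theta\le1$, so \eqref{size} gives $2kr<N$. Fix a real
$J\in\mathcal J_N$, and let $a_j,b_j,Z_j,\Xi_j$ be given by Lemma~\ref{shift} for
$\cN_j$. Define
\[
 R_k=\hat H,\qquad R_{j-1}=R_j\cN_j(J)\quad(1\le j\le k).
\]
Since $R_0\hat G=M(J)$ is invertible, each $R_j$ has rank $N$ and a kernel of
dimension $\mu$. Hence
\[
 Y=\bigcap_{j=1}^k\Bigl(Z_j\cap(C_j\ker R_{j-1})^\perp\Bigr)
\]
has codimension at most $kr$. The $J$-invariant space $Y\cap JY$ is therefore
nonzero, and it contains a $J$-invariant plane $V$. Let $P$ be the orthogonal
projector onto $V$, and put $T=J-\delta JP$. This skew-symmetric matrix equals
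$\gamma J$ on $V$ and $J$ on $V^\perp$.

The map $PC_j$ vanishes on $\ker R_{j-1}$, so $PC_j=\Omega_jR_{j-1}$ for some
linear map $\Omega_j:\R^N\to V$. Define $\Psi_j=\Xi_j(b_jJ-a_jI)^{-1}$ on $V$. By
Lemma~\ref{shift}, on $V$ we have
\[
 \cN_j(J)\Psi_j=B_j,\qquad
 \Omega_jR_{j-1}\Psi_j=PC_j\Psi_j=b_j(b_jJ-a_jI)^{-1}.
\]
It follows that
\[
 R_j\cN_j(T)=R_{j-1}-\delta R_jB_jJPC_j=D_jR_{j-1},\qquad
 D_j=I-\delta R_{j-1}\Psi_jJ\Omega_j ,
\]
and so $M(T)=D_k\cdots D_1M(J)$. Sylvester's determinant identity gives
\[
 \det D_j=\det\nolimits_V\bigl(I-\delta b_jJ(b_jJ-a_jI)^{-1}\bigr)
 =\frac{\det_V(\gamma b_jJ-a_jI)}{\det_V(b_jJ-a_jI)}
 =a_j^2+\gamma^2b_j^2\ge\gamma^2 .
\]
Since $\det M(J)=1$, we obtain $\det M(T)\ge\gamma^{2k}$.

By item 3 of Lemma~\ref{linear}, $M(T)$ acts on $V^\perp=\ker(I+T^2)$ as
$c_1I+c_2J$. This map preserves $V^\perp$ and has determinant $1$ there. Hence the
$2\times2$ compression of $M(T)$ to $V$ has determinant at least $\gamma^{2k}$ and
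norm at least $\gamma^k$. Item 2 of Lemma~\ref{linear} now gives
$\omega\ge\gamma^k$.
\end{proof}

\section{An accelerated SSP method with a fraction of a second vector}\label{up}

We now show that the lower bounds ask for the right order of memory. While the SSP
method runs, $m$ extra numbers can accumulate $m$ coordinates of any polynomial in
$S^TS$ applied to the current vector. We use them to correct one block of
coordinates at a time toward a Chebyshev iterate.

Let $1\le m\le n$ and $\alpha=m/n$, and set
\[
 p=\lceil n/m\rceil,\qquad L=\lceil\delta^{-1/2}\rceil,\qquad
 \Lambda=1+\ln p,\qquad \eta=\frac1{3\Lambda}.
\]
Partition the coordinates into $p$ blocks of size at most $m$, with coordinate
projectors $P_1,\dots,P_p$. Define the polynomial $\psi$ of degree $L$ and the
coefficients $\beta_j$ by
\[
 \psi(\lambda)=\frac{\cT_{2L}(\sqrt\lambda/\gamma)}{\cT_{2L}(1/\gamma)},\qquad
 1-\psi(\lambda)=\sum_{j=0}^L\beta_j\lambda^j .
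\]
If $\cosh\tau=1/\gamma$, then $\delta=1-1/\cosh\tau\le\tau^2/2$. Hence
$\cT_{2L}(1/\gamma)=\cosh(2L\tau)\ge\cosh(2\sqrt2)>4$, and
\begin{equation}\label{psi}
 \psi(1)=1,\qquad|\psi(\lambda)|\le\tfrac14\quad(0\le\lambda\le\gamma^2).
\end{equation}

\begin{algorithm}[ht]
\caption{One cycle of the SSP method with block corrections}\label{alg}
\begin{enumerate}
\item Repeat $pL$ times: $q=Sq$; $q=-Sq$.
\item {\bf For} $i=1,\dots,p$
\item \quad $w=\beta_0P_iq$;
\item \quad {\bf For} $j=1,\dots,L$: \ $q=Sq$; \ $q=-Sq$; \ $w=w+\beta_jP_iq$;
\item \quad $q=q-\eta\gamma^{2L}w$;
\item {\bf End for}
\end{enumerate}
\end{algorithm}

A cycle of Algorithm~\ref{alg} uses $k_0=4pL\le16/(\alpha\sqrt\delta)$ products.
It carries only $q$ and at most $m$ nonzero entries of $w$. Its analysis needs a
bound for a block triangular matrix. The logarithm in this bound is the familiar
cost of triangular truncation, which also occurs in Oswald's analysis of SOR
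\cite{Oswald}.

\begin{lemma}\label{triangular}
Let $A$ be symmetric with eigenvalues in $[0,1]$. For every matrix $F$,
\[
 \Bigl\|\sum_{1\le l<i\le p}P_iFA^{i-1-l}P_l\Bigr\|\le\Lambda\|F\|.
\]
\end{lemma}

\begin{proof}
The matrix $U(\varphi)=\sum_je^{\mi j\varphi}P_j$ is unitary, and the sum in the
statement equals
\[
 \frac1{2\pi}\int_{-\pi}^{\pi}U(\varphi)FK(\varphi)U(\varphi)^*\,d\varphi,\qquad
 K(\varphi)=\sum_{j=1}^pA^{j-1}e^{-\mi j\varphi}.
\]
Summation by parts for each eigenvalue of $A$ gives
$\|K(\varphi)\|\le1/|\sin(\varphi/2)|$. Thus
$\|K(\varphi)\|\le\min\{p,\pi/|\varphi|\}$, and the mean of this bound over
$[-\pi,\pi]$ is $1+\ln p$.
\end{proof}

\begin{theorem}\label{upper}
Let $k\ge k_0$. Perform $\lfloor k/k_0\rfloor$ cycles of Algorithm~\ref{alg}, and
spend the remaining products on steps $q=Sq$. This is a confined $(k,m)$-method,
and on $\cS_\gamma^+$ it has factor
\[
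 \omega=\gamma^k\exp\Bigl(-\frac{\lfloor k/k_0\rfloor}{24\Lambda}\Bigr)
 \le\gamma^k\exp\Bigl(-\frac{k\,\alpha\sqrt\delta}{768\ln(2e/\alpha)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $X(S)^\perp$, and put
\[
 A=\gamma^{-2L}(S^TS)^L\Pi,\qquad\Psi=\psi(S^TS)\Pi .
\]
The eigenvalues of $A$ lie in $[0,1]$, and $\|\Psi\|\le1/4$ by \eqref{psi}. Steps
3--5 replace $q$ by $(S^TS)^Lq-\eta\gamma^{2L}P_i(I-\psi(S^TS))q$. They fix every
vector of $X(S)$, and the method is confined.

Let $x=\Pi q$ at the start of a cycle. At its end, $\Pi q=\gamma^{k_0}\Pi x_p$,
where
\[
 x_0=A^px,\qquad x_i=y_i-c_i,\qquad y_i=Ax_{i-1},\qquad c_i=\eta P_iw_i,\qquad
 w_i=(\Pi-\Psi)x_{i-1}.
\]
We shall prove that
\begin{equation}\label{cycle}
 \|x_p\|^2\le(1-\eta/4)\|x\|^2 .
\end{equation}

Put $e_i=(\Pi-A)x_{i-1}$. Since $\lambda^2+(1-\lambda)^2\le1$ on $[0,1]$, we have
$\|y_i\|^2+\|e_i\|^2\le\|x_{i-1}\|^2$. Also $w_i-y_i=e_i-\Psi x_{i-1}$ and
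$\eta\le1/3$. Hence
\begin{align*}
 \|x_i\|^2&=\|y_i\|^2+\eta\|P_i(w_i-y_i)\|^2-\eta\|P_iy_i\|^2
 -\eta(1-\eta)\|P_iw_i\|^2\\
 &\le\|x_{i-1}\|^2+2\eta\|P_i\Psi x_{i-1}\|^2-\eta\|P_iy_i\|^2
 -\frac{\|c_i\|^2}{2\eta}.
\end{align*}
Let $f=\sum_iP_iy_i$, $g=\sum_iP_i\Psi x_{i-1}$ and $c=\sum_ic_i$. The blocks are
orthogonal, so summation gives
\begin{equation}\label{energy}
 \|x_p\|^2\le\|x_0\|^2-\eta\|f\|^2+2\eta\|g\|^2-\frac{\|c\|^2}{2\eta}.
\end{equation}

From $x_{i-1}=A^{i-1}x_0-\sum_{l<i}A^{i-1-l}P_lc$ we obtain
\begin{align*}
 f-x_0&=-\sum_{j=0}^{p-1}\Bigl(\sum_{i>j}P_i\Bigr)A^j(I-A)x_0
 -\sum_{l<i}P_iAA^{i-1-l}P_lc,\\
 g-\Psi x_0&=-\sum_{j=0}^{p-2}\Bigl(\sum_{i>j+1}P_i\Bigr)\Psi A^j(I-A)x_0
 -\sum_{l<i}P_i\Psi A^{i-1-l}P_lc .
\end{align*}
Let $\Delta=(\|x\|^2-\|x_0\|^2)^{1/2}$. On $[0,1]$ we have
$(p(1-\lambda)\lambda^p)^2\le(1-\lambda^p)^2\le1-\lambda^{2p}$, and therefore
$p\|(I-A)x_0\|\le\Delta$. With $\xi=\Delta+\Lambda\|c\|$, Lemma~\ref{triangular}
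now gives $\|f-x_0\|\le\xi$ and $\|g-\Psi x_0\|\le\xi/4$. Consequently
\[
 \|f\|^2\ge\tfrac12\|x_0\|^2-\xi^2,\qquad
 2\|g\|^2\le\tfrac14\bigl(\|x_0\|^2+\xi^2\bigr).
\]
Insert these bounds and $\xi^2\le2\Delta^2+2\Lambda^2\|c\|^2$ into \eqref{energy}:
\[
 \|x_p\|^2\le\Bigl(1-\frac\eta4\Bigr)\|x_0\|^2+\frac52\eta\Delta^2
 +\Bigl(\frac52\eta\Lambda^2-\frac1{2\eta}\Bigr)\|c\|^2 .
\]
The last coefficient is negative because $\eta\Lambda=1/3$, and
$5\eta/2\le1-\eta/4$. This proves \eqref{cycle}.

Since $(1-\eta/4)^{1/2}<e^{-1/(24\Lambda)}$, the whole run gives
$\|\Pi q\|\le\omega'\|\Pi q_0\|$ for a constant $\omega'<\omega$. The run is a
linear map that acts isometrically on $X(S)$. Hence
$\|(I-\Pi)q\|/\|(I-\Pi)q_0\|\to1$ as $q_0$ tends to a unit vector of $X(S)$, and
\eqref{factor} holds near that vector. The final inequality of the theorem follows
from $\lfloor k/k_0\rfloor\ge k/(2k_0)$, $k_0\le16/(\alpha\sqrt\delta)$ and
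$\Lambda\le\ln(2e/\alpha)$.
\end{proof}

\begin{rem}
For fixed $\alpha>0$, a local error reduction by $\epsilon\le1/2$ thus costs
$O(\delta^{-1/2}\ln(1/\epsilon))$ products. The coefficients $\beta_j$ can be
exponentially large in $L$. Algorithm~\ref{alg} is meant to show what is possible
in exact arithmetic, and we make no claim about its numerical stability.
\end{rem}

Combining the two sections gives the following bounds.

\begin{corollary}\label{both}
Let $0<\alpha=m/n\le1/90$ and $k\ge16/(\alpha\sqrt\delta)$. Let $\rho_*$ be the
infimum of $\omega^{1/k}$ over the factors $\omega$ on $\cS_\gamma$ of confined
$(k,m)$-methods. Then
\[
 \frac{\alpha\sqrt\delta}{768\ln(2e/\alpha)}\le\ln\frac\gamma{\rho_*}\le
 \min\Bigl\{27\sqrt{\alpha\delta},\
 90\alpha\Bigl(1+\ln\Bigl(1+\frac{\delta}{45\alpha}\Bigr)\Bigr)\Bigr\}.
\]
If $k\le m$, the same bounds hold for the infimum over all $(k,m)$-methods.
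\end{corollary}

\begin{proof}
The left inequality follows from Theorem~\ref{upper}. In both cases
$\theta\le15(2m+4)/n\le90\alpha\le1$, so the right inequality follows from
Theorem~\ref{main} and \eqref{Gamma}.
\end{proof}

\begin{rem}
For fixed $\gamma$, the range in Theorem~\ref{exact} has the right order. Among
confined methods on $\cS_\gamma^+$ with $1\le m\le n$, the factor $\gamma^k$ is
optimal when $k(m+4)\le n/15$, and it is not optimal when
$km\ge16n/\sqrt\delta$.
\end{rem}

\section{Conclusion}\label{con}

We have bounded how far the factor $\gamma^k$ of the SSP method can be improved by
deterministic differentiable methods that carry $n+m$ real numbers. For fixed
$\gamma$, the local rate cannot be improved asymptotically when $m+k=o(n)$, or
when $m=o(n)$ and the method is confined. With multiple dominant pairs admitted,
the factor cannot be improved at all when $15k(m+k+4)\le n$. On the other hand,
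any fixed fraction of a second vector suffices for square-root acceleration if
$\sigma_1$ and $\gamma$ are known.

Some questions remain. Corollary~\ref{both} is tight up to logarithms for fixed
$\gamma$, but as $\delta\to0$ it leaves a gap between $\alpha\sqrt\delta$ and
$\sqrt{\alpha\delta}$. We have not shown that the exact bound of
Theorem~\ref{exact} holds when only simple dominant pairs are admitted. Finally,
our lower bounds do not cover randomized methods, or methods that fail to be
differentiable when started at a dominant vector.

\end{document}
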